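\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{proposition}{Proposition}[section]

\newcommand{\1}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cc}[1]{\overline{#1}}
\newcommand{\rin}{r_{\mathrm{in}}}
\newcommand{\rout}{r_{\mathrm{out}}}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The induced real quaternion spherical ensemble: a short derivation of the correlation functions and of the limiting densities off the real line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mays and Ponsaing expressed the eigenvalue correlation functions of the $N\times N$ induced real quaternion spherical ensemble as Pfaffians with an explicit kernel, and found the bulk and edge limits of the density away from the real line. We give a short, self-contained proof of both results, starting from the matrix density, for all real parameters $L\geq 0$ and $n\geq N$.

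The main step is an inequality at finite $N$. One summation by parts shows that the oscillating double sum in the density equals a sum of consecutive binomial weights, with an error of at most $5/\sin(\arg z)$ times the largest weight. The central limit theorem then gives a single asymptotic formula, uniform on compact subsets of the open upper half plane, which covers the bulk and both edges in all four scaling regimes. Local limits at the real line are not treated.
\end{abstract}

\section{Introduction and main results}

Among the three Gaussian ensembles of Ginibre \cite{Gini1965}, the real quaternion one has eigenvalues that come in conjugate pairs and avoid the real line. Its correlation functions are Pfaffians \cite{Meht2004, Kanz2002}. Their kernel is a double sum with heavy cancellation, so that even the density is awkward to analyse for large matrices. The same is true of the quaternion spherical ensemble \cite{Mays2013}, which is formed from the ratio of two Ginibre matrices.

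The spherical ensembles have two-parameter deformations, called induced ensembles, whose eigenvalues fill an annulus. The complex and real cases are treated in \cite{FiscForr2011, Fisc2013}. The quaternion case was introduced by Mays and Ponsaing \cite{MP}. It consists of the $N\times N$ real quaternion matrices with probability density function (pdf) proportional to
\begin{align}
\label{e:W} W_N(\bG):=\frac{\det(\bG^\dagger\bG)^{L}}{\det(\1+\bG^\dagger\bG)^{n+L+N}},\qquad L\geq0,\quad n\geq N.
\end{align}
Our determinants are those of the $2N\times2N$ complex representation. They are the squares of the quaternion determinants in \cite{MP}, which is why the exponents there are twice ours. We write $\nu:=n+L$.

The main result of \cite{MP} has two parts, and our purpose is to prove both by a shorter route. The first part \cite[Proposition 4.2 and Section 5]{MP} is an explicit Pfaffian formula for all the correlation functions of the $N$ eigenvalues in the open upper half plane $\CC_+$. It is Proposition \ref{p:corr} below. For the density it reads
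\begin{align}
\nonumber \rho_{(1)}(z)&=\frac{i\,\Gamma(2\nu+2)\,\im(z)\,|z|^{4L}}{2^{2\nu-1}(1+|z|^2)^{2\nu+2}}\\
\label{e:dens} &\quad\times\sum_{k=0}^{N-1}\sum_{j=0}^k\frac{|z|^{4j}\big(\cc z^{\,2k-2j+1}-z^{2k-2j+1}\big)}{\Gamma(L+j+1)\Gamma(L+k+\frac32)\Gamma(n-j+\frac12)\Gamma(n-k)}.
\end{align}
The second part \cite[Proposition 6.1 and Section 6.1.2]{MP} gives the limits of \eqref{e:dens} away from the real line, in the bulk and at the edges of the annulus. There are four regimes, in which each of $L$ and $n-N$ is either proportional to $N$ or $o(N)$. This part is Proposition \ref{p:limits} below. We read it off from the single formula
\begin{align}
\nonumber \frac{\rho_{(1)}(z)}{\nu}=\frac{1}{\pi(1+|z|^2)^2}\bigg[&\erfc\bigg(\frac{L-n|z|^2}{\sqrt{L+n|z|^4}}\bigg)\\
\label{e:master} &-\erfc\bigg(\frac{L+N-(n-N)|z|^2}{\sqrt{L+N+(n-N)|z|^4}}\bigg)\bigg]+o(1),
\end{align}
which holds as $\nu\to\infty$, uniformly in the parameters and for $z$ in compact subsets of $\CC_+$.

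The difficulty in the second part is the dependence of \eqref{e:dens} on $\arg z$. In \cite{MP} the limit is taken to be rotationally symmetric on grounds of universality. The angular average is then evaluated by an integral approximation, Stirling's formula and Laplace's method. Byun and Forrester \cite{ByunForr2023} later found a tractable differential equation for the kernel and used it to obtain the limits along the real line; for the density elsewhere they refer to \cite{MP}.

Pointwise limits off the real line, including those of the higher correlations, have been proved for related ensembles. Khoruzhenko and Lysychkin \cite{KhorLysy2021} use an integral representation and a saddle point analysis for the bulk of truncated symplectic matrices. Byun and Charlier \cite{ByunChar2022} use a Riemann sum approximation for the induced Ginibre ensemble on a thin annulus. Atacan, Ayg\"un and Lee \cite{AAL2026} treat the bulk and edges for products of induced Ginibre matrices. They derive a differential equation, find the asymptotics of its coefficients and its three inhomogeneous terms, prove local bounds on the kernel, and apply Cauchy estimates.

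For the density, much less is needed. The moduli of the even and odd terms that build the kernel interlace to form one log-concave sequence. Because of this, a summation by parts bounds the whole angular dependence by a multiple of a single binomial weight (Proposition \ref{p:abel}). We have not found this inequality in the literature. Once it is known, the only asymptotic input is the central limit theorem for gamma variables, and it is applied once for all the regimes.

For the first part, the route in \cite{MP} passes through the full Schur decomposition, de Bruijn's formula, a Fredholm Pfaffian, functional differentiation, and the skew-orthogonal polynomials of \cite{Forr2013}. The account in \cite{ByunForr2023} quotes the eigenvalue pdf and the general theory of \cite{Kanz2002, AEP2022}. Here we split off one eigenvalue at a time (Section \ref{s:jpdf}) and then regroup the terms of one two-form (Section \ref{s:corr}). These two sections are a short arrangement of known ideas, which are credited where they are used. No result from the random matrix literature is assumed.

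\subsection{Some notational conventions}

The size $N$ is a positive integer, while $L\geq0$ and $n\geq N$ may be any real numbers. Lebesgue measure is written $(dz)$, $(d\bG)$, and so on. For $z\in\CC_+$ we put
\begin{align*}
z=re^{i\theta},\qquad 0<\theta<\pi,\qquad t=r^2 .
\end{align*}
If $\mathcal Q$ is the symmetric joint pdf (jpdf) of the eigenvalues in $\CC_+$, the $m$-point correlation function is
\begin{align*}
\rho_{(m)}(z_1,\dots,z_m):=\frac{N!}{(N-m)!}\int_{\CC_+^{N-m}}\mathcal Q(z_1,\dots,z_N)\,(dz_{m+1})\cdots(dz_N).
\end{align*}
The Heaviside function $\Theta$ has $\Theta(0)=1/2$. Appendix \ref{a:qp} proves the two facts of linear algebra that we use.

\section{Eigenvalue jpdf}
\label{s:jpdf}

We remove one eigenvalue by a partial Schur decomposition, as Edelman, Kostlan and Shub did for real matrices \cite{EKS1994}. We then integrate out the adjoining row in the manner of \cite{HKPV2009, Mays2013}. What remains is the ensemble of size $N-1$ with the same $n$ and $L$.

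\begin{proposition}\label{p:jpdf}
For the ensemble \eqref{e:W}, the jpdf on $\CC_+^N$ is
\begin{align}
\label{e:jpdf} \mathcal Q=\frac{C_N}{N!}\prod_{j=1}^N V(z_j)\prod_{j<k}|z_j-z_k|^2|z_j-\cc z_k|^2,\qquad V(z):=\frac{|z-\cc z|^2\,|z|^{4L}}{(1+|z|^2)^{2\nu+2}},
\end{align}
where $C_N$ is a constant.
\end{proposition}

\begin{proof}
For each complex line $\ell$ in $\mathbb H^N\cong\CC^{2N}$ choose, piecewise smoothly, a quaternion unitary matrix $\bU$ whose first column $u$ spans $\ell$. Consider the map
\begin{align*}
(\ell,z_1,v,\bG')\longmapsto\bG=\bU\bT\bU^\dagger,\qquad \bT=\begin{bmatrix}z_1&v\\0&\bG'\end{bmatrix},
\end{align*}
where $z_1\in\CC_+$, $v$ is a row of $N-1$ quaternions, and $\bG'$ is a quaternion matrix of size $N-1$. A preimage of $\bG$ amounts to an eigenvalue $z_1\in\CC_+$ together with an eigenline $\ell$. So almost every $\bG$ has exactly $N$ preimages (see Appendix \ref{a:qp}). Let $z_2,\dots,z_N$ be the eigenvalues of $\bG'$ in $\CC_+$.

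To find the Jacobian, put $\bA=\bU^\dagger d\bU$, so that $\bU^\dagger d\bG\,\bU=d\bT+\bA\bT-\bT\bA$. The differentials $dv$ and $d\bG'$ fill the last $N-1$ columns of $d\bT$ and occur nowhere else. Hence only the first column matters. With $\be$ the first basis vector, that column is
\begin{align*}
\be\,dz_1+\eta z_1-\bT\eta,\qquad \eta=\bU^\dagger du .
\end{align*}
The term $\be\,dz_1$ covers the line $\be\CC$. The class of $\eta$ in $\CC^{2N}/\be\CC$ represents $d\ell$ isometrically, for the usual metric on projective space. On this quotient the map $\eta\mapsto\eta z_1-\bT\eta$ is complex linear. Its eigenvalues are $z_1-\lambda$, where $\lambda$ runs through $\cc z_1,z_2,\cc z_2,\dots,z_N,\cc z_N$. Therefore
\begin{align}
\label{e:jac} (d\bG)=|z_1-\cc z_1|^2\prod_{k=2}^N|z_1-z_k|^2|z_1-\cc z_k|^2\;(d\ell)(dz_1)(dv)(d\bG').
\end{align}

Next put $\bH=\1+\bG'^\dagger\bG'$ and substitute $v=(1+|z_1|^2)^{1/2}\,y\,\bH^{1/2}$. Then $(dv)=(1+|z_1|^2)^{2N-2}\det\bH\,(dy)$. Taking the Schur complement of the top left entry gives
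\begin{align*}
\det(\1+\bT^\dagger\bT)=(1+|z_1|^2)^2\det\Big(\bH+\frac{v^\dagger v}{1+|z_1|^2}\Big)=(1+|z_1|^2)^2(1+|y|^2)^2\det\bH .
\end{align*}
Also $\det(\bT^\dagger\bT)=|z_1|^4\det(\bG'^\dagger\bG')$, and so
\begin{align}
\label{e:split} W_N(\bG)\,(dv)=\frac{|z_1|^{4L}}{(1+|z_1|^2)^{2\nu+2}}\;W_{N-1}(\bG')\;\frac{(dy)}{(1+|y|^2)^{2\nu+2N}} .
\end{align}
The integrals over $\ell$ and $y$ give a finite constant $\gamma_N$. By \eqref{e:jac} and \eqref{e:split}, every symmetric function $f\geq0$ of $z_1,\dots,z_N$ satisfies
\begin{align*}
\int f\,W_N(\bG)\,(d\bG)=\frac{\gamma_N}{N}\int_{\CC_+}(dz_1)\,V(z_1)\int f\prod_{k=2}^N|z_1-z_k|^2|z_1-\cc z_k|^2\;W_{N-1}(\bG')\,(d\bG').
\end{align*}
Induction on $N$, starting from $W_0=1$, gives \eqref{e:jpdf}.
\end{proof}

\section{Eigenvalue correlation functions}
\label{s:corr}

We write the jpdf as a wedge product of two-forms, following Sinclair \cite{Sinc2010}; see also \cite{SincWell2025}, and \cite{Somm2007} for a related use of Grassmann variables. For a radial weight the skew moment matrix is tridiagonal, a fact that underlies the polynomials of \cite{Meht2004, Ipse2013, AEP2022}. We scale the monomials so that its non-zero entries are $\pm1$. For $0\leq l\leq 2N-1$ let
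\begin{align}
\label{e:phi} \phi_l(z):=\frac{2^{-\nu}\sqrt{\Gamma(2\nu+2)}}{\Gamma(L+1+\frac l2)\,\Gamma(n+\frac12-\frac l2)}\;\frac{|z|^{2L}\,z^l}{(1+|z|^2)^{\nu+1}} .
\end{align}
Two uses of $\Gamma(x)\Gamma(x+\frac12)=2^{1-2x}\sqrt\pi\,\Gamma(2x)$ give, for $1\leq l\leq 2N-1$ and $t=|z|^2$,
\begin{align}
\label{e:key} z\,\phi_{l-1}(z)\phi_l(\cc z)=\frac{2\nu+1}{\pi(1+t)^2}\,p_l,\qquad p_l:=\frac{\Gamma(2\nu+1)}{\Gamma(2L+l+1)\Gamma(2n-l+1)}\,\frac{t^{2L+l}}{(1+t)^{2\nu}} .
\end{align}
By Euler's beta integral, $z\,\phi_{l-1}(z)\phi_l(\cc z)$ has integral $1$ over $\CC$. We call the $p_l$ binomial weights. For integer parameters, $p_l$ is the probability of $2L+l$ successes in $2\nu$ trials with success probability $t/(1+t)$.

\begin{proposition}\label{p:corr}
Let
\begin{align*}
\kappa(z,w):=\sum_{0\leq j\leq k\leq N-1}\big(\phi_{2j}(z)\phi_{2k+1}(w)-\phi_{2k+1}(z)\phi_{2j}(w)\big).
\end{align*}
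For $1\leq m\leq N$ and $z_1,\dots,z_m\in\CC_+$, the ensemble \eqref{e:W} has
\begin{align}
\label{e:corr} \rho_{(m)}(z_1,\dots,z_m)=\prod_{j=1}^m(z_j-\cc z_j)\;\Pf\begin{bmatrix}\kappa(z_j,z_k)&\kappa(z_j,\cc z_k)\\ \kappa(\cc z_j,z_k)&\kappa(\cc z_j,\cc z_k)\end{bmatrix}_{j,k=1,\dots,m}.
\end{align}
In particular $\rho_{(1)}(z)=(z-\cc z)\,\kappa(z,\cc z)$, which is \eqref{e:dens}.
\end{proposition}

\begin{proof}
In the exterior algebra of a complex vector space with basis $\epsilon_0,\dots,\epsilon_{2N-1}$, set
\begin{align*}
\Phi(z):=\sum_l\phi_l(z)\,\epsilon_l,\qquad \omega(z):=(z-\cc z)\,\Phi(z)\wedge\Phi(\cc z),\qquad\Omega:=\int_{\CC_+}\omega(z)\,(dz).
\end{align*}
The integral converges absolutely because $n\geq N$. It is half the integral over $\CC$, since $\omega(\cc z)=\omega(z)$. By rotational symmetry and \eqref{e:key},
\begin{align*}
\int_\CC(z-\cc z)\,\phi_j(z)\phi_k(\cc z)\,(dz)=\delta_{j+1,k}-\delta_{j,k+1}.
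\end{align*}
Hence, with $\epsilon_{2N}:=0$,
\begin{align*}
\Omega=\sum_{l=1}^{2N-1}\epsilon_{l-1}\wedge\epsilon_l=\sum_{k=0}^{N-1}f_k\wedge g_k,\qquad f_k:=\epsilon_{2k}-\epsilon_{2k+2},\quad g_k:=\epsilon_{2k+1}.
\end{align*}
The $f_k$ and $g_k$ form a basis, since $\epsilon_{2j}=\sum_{k\geq j}f_k$. Let $\langle\cdot,\cdot\rangle$ be the alternating bilinear form with $\langle f_j,g_k\rangle=\delta_{j,k}$ and $\langle f_j,f_k\rangle=\langle g_j,g_k\rangle=0$. Then $\langle\epsilon_{2j},\epsilon_{2k+1}\rangle$ is $1$ if $j\leq k$ and $0$ otherwise, while indices of equal parity pair to $0$. Thus
\begin{align}
\label{e:pair} \langle\Phi(z),\Phi(w)\rangle=\kappa(z,w).
\end{align}

The Vandermonde determinant in $z_1,\cc z_1,\dots,z_N,\cc z_N$ shows that $\omega(z_1)\wedge\dots\wedge\omega(z_N)$ is the function \eqref{e:jpdf} times a constant form of top degree. Integration over $\CC_+^N$ identifies that form:
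\begin{align}
\label{e:wedge} \omega(z_1)\wedge\dots\wedge\omega(z_N)=\mathcal Q(z_1,\dots,z_N)\,\Omega^N .
\end{align}
Integrating over $z_{m+1},\dots,z_N$ only, we get
\begin{align*}
\omega(z_1)\wedge\dots\wedge\omega(z_m)\wedge\frac{\Omega^{N-m}}{(N-m)!}=\rho_{(m)}(z_1,\dots,z_m)\,\frac{\Omega^N}{N!}.
\end{align*}
Now apply the identity \eqref{e:wick} of the appendix to $\Phi(z_1),\Phi(\cc z_1),\dots,\Phi(z_m),\Phi(\cc z_m)$, and use \eqref{e:pair}.
\end{proof}

In \cite{MP} the prefactor in \eqref{e:corr} is distributed over the rows and columns by means of square roots. This produces the kernel elements $D$, $S$ and $I$ of that paper; for example, $S(z,w)=2i\sqrt{\im z\,\im w}\;\kappa(z,\cc w)$.

The normalization constants were not needed, but they can be read off. Since $\Omega^N/N!=\epsilon_0\wedge\dots\wedge\epsilon_{2N-1}$, equation \eqref{e:wedge} shows that $C_N$ is the product of the $2N$ constants in \eqref{e:phi}. Also $\gamma_N$ is the volume $\pi^{2N-1}/\Gamma(2N)$ of projective space times a beta integral. This gives
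\begin{align*}
C_N=\prod_{j=1}^N\frac{\Gamma(2\nu+2)}{\pi\,\Gamma(2L+2j)\Gamma(2n-2N+2j)},\qquad\gamma_N=\frac{\pi^{4N-3}\,\Gamma(2\nu+2)}{\Gamma(2N)\Gamma(2\nu+2N)} .
\end{align*}
The factor that normalizes \eqref{e:W} is then $C_N/(\gamma_1\cdots\gamma_N)$. It agrees with the value obtained from the Selberg integral in \cite[Proposition 2.1]{MP}.

\section{Limiting densities}
\label{s:lim}

\subsection{Away from the real line}

Mays and Ponsaing observed that averaging \eqref{e:dens} over $\theta$ leaves a single sum. We estimate the part that the average discards.

Call a finite sequence \emph{unimodal} if it is non-decreasing up to some index and non-increasing after it. Every subsequence of a unimodal sequence is unimodal. For a non-negative unimodal sequence $(x_k)$, indexed by consecutive integers, we have a form of Abel's inequality:
\begin{align}
\label{e:abel} \Big|\sum_kx_k\,e^{2ik\theta}\Big|\leq\frac{\max_kx_k}{\sin\theta},\qquad0<\theta<\pi .
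\end{align}
Indeed, the sum equals $\int_0^{\max x_k}\sum_{k:\,x_k>s}e^{2ik\theta}\,ds$. Each set $\{k:x_k>s\}$ is an interval, so the integrand is a geometric sum, of modulus at most $1/\sin\theta$.

\begin{proposition}\label{p:abel}
For all $N\geq1$, $L\geq0$, $n\geq N$ and $z\in\CC_+$, with $p_l$ as in \eqref{e:key},
\begin{align}
\label{e:ineq} \bigg|\frac{\pi(1+t)^2}{2\nu+1}\,\rho_{(1)}(z)-\sum_{l=1}^{2N-1}p_l\bigg|\leq\frac5{\sin\theta}\,\max_{1\leq l\leq2N-1}p_l .
\end{align}
\end{proposition}

\begin{proof}
Write $R$ for the first term on the left. For $0\leq l\leq 2N-1$ put
\begin{align*}
c_l:=\Big(\frac{\pi r(1+t)^2}{2\nu+1}\Big)^{1/2}\phi_l(r)>0,
\end{align*}
so that $c_{l-1}c_l=p_l$ by \eqref{e:key}. Since $\phi_l(z)=\phi_l(r)e^{il\theta}$, Proposition \ref{p:corr} gives
\begin{align*}
R&=4\sum_{j\leq k}c_{2j}c_{2k+1}\sin\theta\,\sin\big((2k-2j+1)\theta\big)\\
&=2\sum_{j\leq k}c_{2j}c_{2k+1}\Big[\cos\big(2(k-j)\theta\big)-\cos\big(2(k-j+1)\theta\big)\Big].
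\end{align*}
Summing by parts in $j$, with $c_{-2}:=0$, we obtain
\begin{align}
\label{e:parts} R=2\sum_{k=0}^{N-1}p_{2k+1}-2\sum_{j=0}^{N-1}(c_{2j}-c_{2j-2})\sum_{k=j}^{N-1}c_{2k+1}\cos\big(2(k-j+1)\theta\big).
\end{align}

The function $\log\Gamma$ is convex, so \eqref{e:phi} and \eqref{e:key} show that $(c_l)$ and $(p_l)$ are log-concave, and hence unimodal. Let $c_{\mathrm{ev}}$ and $c_{\mathrm{od}}$ be the maxima of $c_l$ over even and over odd $l$. One of them is a peak of $(c_l)$, and the other is attained next to that peak. Therefore $c_{\mathrm{ev}}c_{\mathrm{od}}=\max_lp_l$.

By \eqref{e:abel}, each inner sum in \eqref{e:parts} has modulus at most $c_{\mathrm{od}}/\sin\theta$. By unimodality, $\sum_j|c_{2j}-c_{2j-2}|\leq2c_{\mathrm{ev}}$. So the second term of \eqref{e:parts} has modulus at most $4\max_lp_l/\sin\theta$. The first term is $\sum_lp_l-\sum_l(-1)^lp_l$. The alternating sum has modulus at most $\max_lp_l$, by \eqref{e:abel} at the angle $\pi/2$.
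\end{proof}

It remains to sum the binomial weights. As in \cite{FiscForr2011, ByunForr2023}, we express the sum through incomplete beta functions.

\begin{proposition}\label{p:master}
Formula \eqref{e:master} holds as $\nu\to\infty$, uniformly over $N\geq1$, $L\geq0$, $n\geq N$ and over $z$ in any fixed compact subset of $\CC_+$.
\end{proposition}

\begin{proof}
On such a set $t$, $1/t$ and $1/\sin\theta$ are bounded. Let $X$ and $Y$ be independent gamma variables with unit scale and shapes $\alpha,\beta>0$. The distribution function of $X/Y$ at $t$ is
\begin{align*}
F(\alpha,\beta):=\Pr(X-tY\leq0)=\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha)\Gamma(\beta)}\int_0^t\frac{s^{\alpha-1}\,ds}{(1+s)^{\alpha+\beta}} .
\end{align*}
We have
\begin{align}
\label{e:tele} p_l=F(2L+l,\,2n-l+1)-F(2L+l+1,\,2n-l),
\end{align}
because both sides vanish at $t=0$ and have the same derivative in $t$.

Take $\alpha+\beta=2\nu+1$. The $k$th cumulant of $X-tY$ is $(k-1)!\,(\alpha+(-t)^k\beta)=O(\nu)$, and the variance $\alpha+t^2\beta$ is at least a constant times $\nu$. So the standardized cumulants of order $k\geq3$ tend to zero, and the central limit theorem holds along every sequence of parameters with $\nu\to\infty$. The normal distribution function is continuous, so the convergence to it is uniform. Thus, uniformly,
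\begin{align}
\label{e:clt} F(\alpha,\beta)=\tfrac12\erfc E\big(\tfrac\alpha2,\tfrac\beta2\big)+o(1),\qquad E(x,y):=\frac{x-ty}{\sqrt{x+t^2y}} .
\end{align}
For $x,y\geq0$ with $x+y=\nu+O(1)$, the partial derivatives of $E$ are $O(\nu^{-1/2})$. Bounded shifts of its arguments are therefore absorbed in the $o(1)$. By \eqref{e:tele} and \eqref{e:clt} we get $\max_lp_l=o(1)$, and by telescoping
\begin{align*}
\sum_{l=1}^{2N-1}p_l&=F(2L+1,\,2n)-F(2L+2N,\,2n-2N+1)\\
&=\tfrac12\erfc E(L,n)-\tfrac12\erfc E(L+N,n-N)+o(1).
\end{align*}
Substituting these two facts into \eqref{e:ineq} gives \eqref{e:master}.
\end{proof}

\subsection{The four scaling regimes}

The arguments of the two error functions in \eqref{e:master} change sign at the radii
\begin{align*}
\rin^2=\mu_1:=\frac Ln,\qquad\rout^2=\mu_2:=\frac{N+L}{n-N},
\end{align*}
where $\rout=\infty$ if $n=N$. The four regimes of \cite{MP} correspond to each of $a$ and $b$ below being positive or zero.

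\begin{proposition}\label{p:limits}
Let $N\to\infty$ with $L/N\to a$ and $(n-N)/N\to b$, where $a,b\in[0,\infty)$. For fixed $z\in\CC_+$ with $|z|\neq\lim\rin$ and $|z|\neq\lim\rout$,
\begin{align}
\label{e:bulk} \frac{\rho_{(1)}(z)}{n+L}=\frac2\pi\,\frac{\Theta(|z|-\rin)-\Theta(|z|-\rout)}{(1+|z|^2)^2}+o(1).
\end{align}
For fixed $\xi\in\mathbb R$ and $0<\theta<\pi$,
\begin{align}
\label{e:in} \frac1{n+L}\,\rho_{(1)}\Big(\Big(\rin+\frac\xi{\sqrt{n+L}}\Big)e^{i\theta}\Big)&=\frac{1}{\pi(1+\mu_1)^2}\erfc\Big(\frac{-2\xi}{1+\mu_1}\Big)+o(1)&&\text{if }a>0,\\
\label{e:out} \frac1{n+L}\,\rho_{(1)}\Big(\Big(\rout+\frac\xi{\sqrt{n+L}}\Big)e^{i\theta}\Big)&=\frac{1}{\pi(1+\mu_2)^2}\erfc\Big(\frac{2\xi}{1+\mu_2}\Big)+o(1)&&\text{if }b>0.
\end{align}
\end{proposition}

\begin{proof}
In each case the point eventually stays in a compact subset of $\CC_+$, and $t$ tends to some $t_0\in(0,\infty)$. The arguments $E_1=E(L,n)$ and $E_2=E(L+N,n-N)$ in \eqref{e:master} satisfy
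\begin{align*}
\frac{E_1}{\sqrt N}\to\frac{a-(1+b)t_0}{\sqrt{a+(1+b)t_0^2}},\qquad\frac{E_2}{\sqrt N}\to\frac{1+a-bt_0}{\sqrt{1+a+bt_0^2}} .
\end{align*}
So $\erfc E_j$ tends to $0$ if $t_0<\lim\mu_j$, and to $2$ if $t_0>\lim\mu_j$. This proves \eqref{e:bulk}.

At an edge we have $t=(\sqrt{\mu_j}+\xi/\sqrt\nu)^2$ with $0<\lim\mu_j<\infty$, and
\begin{align*}
E_j=\frac{\sqrt\nu\,(\mu_j-t)}{\sqrt{(1+\mu_j)(\mu_j+t^2)}}=\frac{-2\xi}{1+\mu_j}+o(1).
\end{align*}
Since $\lim\mu_1<\lim\mu_2$, the other error function tends to $0$ at the inner edge and to $2$ at the outer edge. With $2-\erfc(-x)=\erfc(x)$, this proves \eqref{e:in} and \eqref{e:out}.
\end{proof}

The case $\xi=0$ gives the half-maximum value $\Theta(0)=1/2$ on the boundary circles. In particular, if $L=aN$ and $n-N=bN$ exactly, the radii do not depend on $N$ and \eqref{e:bulk} holds at every $z\in\CC_+$. If a radius varies with $N$, the behaviour at a fixed non-real point of the limiting circle depends on how fast that radius converges. It is still given by \eqref{e:master}.

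\subsection{Approaching the real line}

The proof of the main result is complete. We add that \eqref{e:ineq} also shows how close to the real line \eqref{e:master} can be used. Put $s=t/(1+t)$, $x=2L+l$ and $y=2n-l$. Maximizing $s^{x+1/2}(1-s)^{y+1/2}$ over $s$ gives
\begin{align*}
\frac r{1+r^2}\,p_l\leq\frac{\Gamma(2\nu+1)}{(2\nu+1)^{2\nu+1}}\,\frac{(x+\frac12)^{x+1/2}}{\Gamma(x+1)}\,\frac{(y+\frac12)^{y+1/2}}{\Gamma(y+1)}\leq\frac C{\sqrt\nu}
\end{align*}
with an absolute constant $C$. The last step is Stirling's formula, in the form $\Gamma(x+1)\asymp(x+\frac12)^{x+1/2}e^{-x}$ for $x\geq0$. The right side of \eqref{e:ineq} is therefore at most $5C(1+|z|^2)/(\sqrt\nu\,\im z)$. Hence \eqref{e:master} remains valid when $|z|$ stays in a compact subset of $(0,\infty)$ and $\sqrt\nu\,\im z\to\infty$.

On the scale $\im z=O(\nu^{-1/2})$ the eigenvalues are depleted, and our bound does not determine the density. That scale was the subject of a conjecture in \cite{MP}, and the limits there are derived in \cite{ByunForr2023}.

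\section{Further work}

The proof of Proposition \ref{p:abel} uses only the form of $\kappa$ and the unimodality of $(c_l)$ and $(c_{l-1}c_l)$. It would be useful to know which radial weights lead to sequences with this property. One may also ask whether the same summation by parts, applied to $\kappa(z,w)$ at two nearby points, gives an equally short proof that the higher correlations become determinantal off the real line. That limit is anticipated for this ensemble in \cite{ByunForr2023}, and is proved for products of induced Ginibre matrices in \cite{AAL2026}.

\appendix
\section{On quaternions and Pfaffians}
\label{a:qp}

Let complex scalars act on $\mathbb H^N$ from the right. Then $\mathbb H^N\cong\CC^{2N}$, and a quaternion matrix $\bG$ acts as a complex linear map. Eigenvalues, determinants and adjoints refer to this map. The discriminant of its characteristic polynomial is a polynomial in the real coordinates of $\bG$. It is non-zero when $\bG$ is diagonal with distinct entries in $\CC_+$, so almost every $\bG$ has simple spectrum. If $\bG u=uz$ with $u\neq0$, then $\bG(u\mathsf j)=(u\mathsf j)\cc z$, where $\mathsf j$ is the second quaternion unit. The vectors $u$ and $u\mathsf j$ are independent over $\CC$. A simple spectrum therefore consists of $N$ points of $\CC_+$ and their conjugates.

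The Pfaffian of an antisymmetric $2m\times2m$ matrix is
\begin{align*}
\Pf[x_{j,k}]=\frac1{2^mm!}\sum_{\sigma\in S_{2m}}\mathrm{sgn}(\sigma)\prod_{j=1}^mx_{\sigma(2j-1),\sigma(2j)} .
\end{align*}
Let $f_k$, $g_k$, $\Omega=\sum_kf_k\wedge g_k$ and $\langle\cdot,\cdot\rangle$ be as in the proof of Proposition \ref{p:corr}. The classical fermionic Wick formula states that, for any vectors $u_1,\dots,u_{2m}$,
\begin{align}
\label{e:wick} u_1\wedge\dots\wedge u_{2m}\wedge\frac{\Omega^{N-m}}{(N-m)!}=\Pf\big[\langle u_j,u_k\rangle\big]_{j,k=1,\dots,2m}\;\frac{\Omega^N}{N!} .
\end{align}
To prove it, note that both sides are multilinear and alternating in the $u_j$. So we may take $u_1,\dots,u_{2m}$ to be a subsequence of $f_0,g_0,\dots,f_{N-1},g_{N-1}$. The form $\Omega^{N-m}/(N-m)!$ is the sum of all products of $N-m$ distinct pairs $f_k\wedge g_k$. If the $u_j$ make up $m$ complete pairs, both sides equal $\Omega^N/N!$. Otherwise the $u_j$ meet more than $m$ pairs, so the left side vanishes. In that case some $u_j$ lacks its partner, so the matrix on the right has a zero row and its Pfaffian vanishes too.

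\end{document}
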